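# FALSE MINIMA IN SWITCHING POINT OPTIMIZATION FOR SEMILINEAR BANG-BANG CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

Bang-bang controls are often computed by fixing the number of switching points and minimizing over their positions. We ask when this nonconvex program has valleys that the control problem does not have. The system is semilinear, the cost is the squared distance to a target, and switching points may coincide or reach the ends of the time interval. Suppose that the switching functions of the $j$-th input never change sign more than $N_j$ times (Assumption 1, Section 2). We prove that with $N_j+1$ or more switching points for each input, every open sublevel set of the program is homotopy equivalent to that of the control problem (Theorem 1). For linear systems the threshold is exact, and a program which attains the optimal value for all targets has only contractible nonempty open sublevel sets (Theorem 2). Without Assumption 1, adding switching points need not help. Section 4 gives a convex planar problem whose only extremal is strictly bang-bang, but whose program has a false valley for every large number $L$ of switching points. Valleys whose bottoms violate the maximum principle by a fixed amount have depth $O(L^{-3})$, and this order is sharp (Theorems 3 and 4).

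**Keywords:** bang-bang control, switching point optimization, spurious local minima, sublevel sets, bang-bang principle, singular arcs

## 1. Introduction

The local relation between a bang-bang control problem and the program in its switching points is well understood. Agrachev *et al.* (2002) proved that a regular bang-bang extremal is a strong local minimizer if the program satisfies a second-order sufficient condition. Further theory and numerical tests were developed by Maurer *et al.* (2005), Poggiolini and Spadini (2011), and Osmolovskii and Maurer (2012). Felgenhauer (2004) computed the Hessian of the program for semilinear systems. At a strict bang-bang extremal it is positive definite if the system is linear or, more generally, if $\nabla_x^2H\succeq0$ along the extremal.

These results start from a control that already satisfies the maximum principle. A minimizer of the program need not satisfy it, and the program is generally nonconvex even for linear systems. In practice, the maximum principle is therefore checked afterwards (Aghaee and Hager, 2021), or new arcs are inserted during the iteration (Axelsson *et al.*, 2008). We ask the corresponding global question: *how many switching points are needed for the program to have exactly the valleys of the control problem, and is some finite number always enough?*

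The closest earlier results concern reachability. Sussmann (1979) proved a nonlinear bang-bang theorem with bounds on the number of switchings. For linear Chebyshev systems, Markov's theory represents each reachable point by an essentially unique bang-bang control of a prescribed type (Krein and Nudelman, 1977). Theorem 1 below extends such statements from single controls to continuous families, and requires neither linearity nor the Chebyshev property. Its proof moves all switching points in one direction, an idea taken from Markov's canonical representations.

The description of false minima through components of sublevel sets is borrowed from work on neural networks (Venturi *et al.*, 2019). The use of unused variables to certify optimality is familiar from low-rank semidefinite programming (Burer and Monteiro, 2005). We know of no earlier comparison of the sublevel sets of a switching point program with those of the control problem.

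Section 2 states the oscillation condition and verifies it for two classes of systems. Section 3 proves the homotopy equivalence and its converse for linear systems. Section 4 drops the condition. There, a singular arc of a non-optimal control may occupy any number of switching points, even though the sufficient conditions of Felgenhauer (2004) hold at the optimum.

## 2. Problem and Oscillation Condition

We study the problem

$$\min J(u)=\tfrac12\|x(T)-b\|^2 \tag{1}$$

subject to

$$\dot x=f(t,x)+B(t)u,\qquad x(0)=a\in\mathbb R^n, \tag{2}$$

$$|u_j(t)|\le1,\qquad j=1,\dots,m. \tag{3}$$

The data are smooth, and all trajectories $x_u$ are assumed to exist on $[0,T]$ and to stay in one compact set. On the set $\mathcal U$ of measurable controls satisfying (3) we use the distance

$$d(u,v)=\max_{j,t}\Big|\int_0^t(u_j-v_j)\,ds\Big|.$$

Then $\mathcal U$ is a compact convex subset of a normed space. Integration by parts and Gronwall's lemma give

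$$\|x_u-x_v\|_\infty\le \mathrm{const}\cdot d(u,v). \tag{4}$$

A control $u$ is a *strong local minimizer* if $J(u)\le J(v)$ whenever $\|x_v-x_u\|_\infty$ is small enough.

Put $H=p^T(f+Bu)$ and $A(t)=\nabla_xf(t,x_u(t))$. The adjoint equation and the switching function are

$$\dot p=-A^Tp,\qquad \sigma=B^Tp. \tag{5}$$

We write $\sigma_u$ for the switching function with $p(T)=x_u(T)-b$. The control is an *extremal* if $u_j=-\operatorname{sign}\sigma_{u,j}$ almost everywhere on $\{\sigma_{u,j}\ne0\}$, for each $j$. An extremal is *strictly bang-bang* if all zeros of all $\sigma_{u,j}$ are simple and lie in $(0,T)$.

Let $\dot\Psi=A\Psi$, $\Psi(0)=I$. Linearization of (2) yields

$$x_v(T)-x_u(T)=\int_0^T\Psi(T)\Psi(t)^{-1}B(t)(v-u)\,dt+O(\|v-u\|_1^2), \tag{6}$$

and hence

$$J(v)-J(u)=\int_0^1\!\!\int_0^T\sigma_{u+\theta(v-u)}^T(v-u)\,dt\,d\theta. \tag{7}$$

The control does not occur explicitly in $\dot\sigma=(\dot B-AB)^Tp$. Thus there is a constant $K_0>0$ such that, for all $u,v\in\mathcal U$,

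$$\|\sigma_u\|_\infty,\ \|\dot\sigma_u\|_\infty,\ \|\ddot\sigma_u\|_\infty\le K_0,\qquad \|\sigma_u-\sigma_v\|_\infty\le K_0\|u-v\|_1. \tag{8}$$

A function has at least $k$ *sign changes* if it takes nonzero values of alternating signs at some points $t_0<\dots<t_k$. Let $N_j$ be the supremum of the number of sign changes of $\sigma_j$ on $[0,T]$, taken over all bang-bang controls with finitely many switchings and all solutions of (5).

**Assumption 1.** (bounded oscillation)
The numbers $N_1,\dots,N_m$ are finite.

The following cases are covered by classical disconjugacy arguments.

**Lemma 1.** *Assumption 1 holds if*

*(a) $f=A(t)x$, with $A$ and $B$ analytic near $[0,T]$, or*

*(b) $m=1$, $B=e_1$, $\partial f_k/\partial x_i\equiv0$ for $k>i+1$, and no $\partial f_{i+1}/\partial x_i$ vanishes anywhere.*

*Proof.* In case (a), the functions $\sigma_j$ form a finite-dimensional space of analytic functions. A normalized sequence with unboundedly many zeros would have a nonzero limit point with a zero of infinite order, which is impossible.

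In case (b), let $\Phi$ be the fundamental matrix of (5) with $\Phi(t_0)=I$. On an interval about $t_0$ whose length is independent of $t_0$ and $u$, we can factor $\Phi=\Lambda U$, with $\Lambda$ invertible lower triangular and $U$ unit upper triangular. Then

$$\Lambda^{-1}\dot\Lambda+\dot UU^{-1}=-\Lambda^{-1}A^T\Lambda.$$

Comparison of the strictly upper triangular parts shows that $q=\Lambda^{-1}p=Up(t_0)$ satisfies $\dot q_i=c_i(t)q_{i+1}$ with $c_i(t)\ne0$, and $\dot q_n=0$. If $p\neq0$, Rolle's theorem shows that $\sigma=\Lambda_{11}q_1$ has at most $n-1$ zeros on this interval. ■

Case (b) contains every equation $y^{(n)}=g(t,y,\dots,y^{(n-1)})+u$ with bounded trajectories. For the pendulum $\ddot y=-\sin y+u$ we have $\ddot\sigma=-\sigma\cos y$, and Sturm comparison gives $N_1\le\lceil T/\pi\rceil$.

## 3. Sublevel Sets of the Switching Point Problem

Fix positive integers $l=(l_1,\dots,l_m)$ and put

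$$S_l=\{\Sigma=(\tau_{js}):\ 0\le\tau_{j1}\le\dots\le\tau_{jl_j}\le T,\ j=1,\dots,m\}.$$

This is the closure of the feasible set in (Felgenhauer, 2004). Each $\Sigma$ defines the control

$$u_{\Sigma,j}(t)=(-1)^{\#\{s:\ \tau_{js}<t\}}. \tag{9}$$

Other initial values are obtained by changing signs of columns of $B$. With $E(\Sigma)=x_{u_\Sigma}(T)$, the program is

$$\min\ \phi(\Sigma)=\tfrac12\|E(\Sigma)-b\|^2,\qquad \Sigma\in S_l. \tag{10}$$

By (6), $E$ is continuously differentiable up to the boundary of $S_l$, and

$$\eta_{js}:=\frac{\partial E}{\partial\tau_{js}}=2(-1)^{s-1}\Psi(T)\Psi(\tau_{js})^{-1}B_j(\tau_{js}),\qquad p(T)^T\eta_{js}=2(-1)^{s-1}\sigma_j(\tau_{js}). \tag{11}$$

For $l\le l'$ we regard $S_l$ as a face of $S_{l'}$ by appending points equal to $T$.

Two coinciding points of one input will be called an *idle pair*. The pair can be moved continuously to any time, with the list reordered on the way, and $u_\Sigma$ does not change. Opening it to $(t,t+\theta)$ then reverses the sign of that input on $(t,t+\theta)$. A badly placed idle pair can create a flat local minimum which can be left at no cost. The following terminology disregards such minima.

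A *valley* of (10) is a connected component of a set $\{\phi<c\}$. The function $\phi$ attains its minimum on each valley. The minimizers are its *bottoms*, and $c$ minus the minimum is its *depth*. Every strict local minimizer is the bottom of some valley. A valley is *false* if one of its bottoms does not give a strong local minimizer of (1)–(3).

The main step is to remove one switching point, continuously in $\Sigma$ and almost without moving the terminal state.

**Lemma 2.** *Let $l_j\ge N_j+1$ for some $j$, and let $l'$ result from $l$ by raising $l_j$ by one. For every $\varepsilon>0$ there is a strong deformation retraction of $S_{l'}$ onto $S_l$ along whose paths $E$ changes by at most $\varepsilon$.*

*Proof.* Only the $M=l_j+1$ points of input $j$ will move, so we omit the index $j$ on $\tau$ and $\eta$. We claim that for each $\Sigma\in S_{l'}$ there is $\xi\in\mathbb R^M$ with

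$$\xi_s\ge0,\qquad \sum_s\xi_s=1,\qquad \xi_s\le\xi_{s+1}\ \text{ whenever }\tau_s=\tau_{s+1}, \tag{12}$$

and $\sum_s\xi_s\eta_s=0$.

If $\tau_s=\tau_{s+1}$ for some $s$, take the largest such $s$ and put $\xi=(e_s+e_{s+1})/2$. This works because $\eta_{s+1}=-\eta_s$.

If the points are distinct, we need $0\in\operatorname{conv}\{\eta_1,\dots,\eta_M\}$. Otherwise, separation gives a vector $p(T)$ with $p(T)^T\eta_s>0$ for all $s$. By (11), the associated $\sigma_j$ has at least $M-1>N_j$ sign changes. This contradiction proves the claim.

A vector chosen for $\Sigma$ satisfies (12) at all nearby points, since no new coincidences occur there. It also satisfies

$$\Big\|\sum_s\xi_s\eta_s\Big\|<\frac{\varepsilon}{MT} \tag{13}$$

near $\Sigma$. Both conditions are convex in $\xi$. A partition of unity therefore gives a smooth vector field satisfying (12) and (13) on all of $S_{l'}$. Add to it $\delta(1,2,\dots,M)$, with $\delta>0$ so small that (13) persists.

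The new field points strictly inward on the faces $\tau_1=0$ and $\tau_s=\tau_{s+1}$, and its last component is positive. Hence each trajectory stays in $S_{l'}$ until it meets the face $S_l=\{\tau_M=T\}$, and it meets this face transversally. The arrival time is thus continuous in $\Sigma$, and it vanishes on $S_l$. It is at most $MT$, because $\sum_s\tau_s$ grows at a rate of at least one. By (13), the stopped flow is the required deformation. ■

For $Y\subset\mathbb R^n$, put $\mathcal U_Y=\{u\in\mathcal U:\ x_u(T)\in Y\}$.

**Theorem 1.** *Let Assumption 1 hold and let $l_j\ge N_j+1$ for all $j$. Then, for every open $Y\subset\mathbb R^n$, the map*

$$E^{-1}(Y)\to\mathcal U_Y,\qquad \Sigma\mapsto u_\Sigma,$$

*is a homotopy equivalence. In particular, this holds for $\{\phi<c\}\to\{J<c\}$, for every target $b$ and every level $c$.*

*Proof.* Both spaces are relatively open subsets of compact convex sets in normed spaces. They are therefore absolute neighborhood retracts and have the homotopy type of CW complexes (Milnor, 1959). By Whitehead's theorem it suffices to prove a weak equivalence.

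We use the usual lifting criterion (May, 1999, Ch. 9). Let $D$ be a closed unit ball of any finite dimension. Let $g:\partial D\to E^{-1}(Y)$ and $G:D\to\mathcal U_Y$ be continuous, with $G=u_g$ on $\partial D$. We must extend $g$ to a map $\tilde g:D\to E^{-1}(Y)$ such that $u_{\tilde g}$ is homotopic to $G$ in $\mathcal U_Y$ relative to $\partial D$. After a preliminary homotopy, we may assume that $G(z)=G(z/|z|)$ for $|z|\ge1/2$.

We first construct an extension with many switching points. Put $t_i=iT/\nu$. For $u\in\mathcal U$, define a list $\pi(u)$ by

$$\pi_{j,2i-1}=t_{i-1}+\frac12\int_{t_{i-1}}^{t_i}(1+u_j)\,dt,\qquad \pi_{j,2i}=t_i,\qquad i=1,\dots,\nu. \tag{14}$$

It depends continuously on $u$. The controls $u$ and $u_{\pi(u)}$ have the same integrals over each cell, so their distance is at most $2T/\nu$.

Let $l'_j=2l_j+2\nu$. For $\Sigma\in S_l$ and $r\in[0,T]$, define $\Gamma(\Sigma,r)\in S_{l'}$ by listing, for each input $j$,

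- the numbers $\min(\tau_{js},r)$,
- then $l_j$ copies of $r$,
- then the numbers $\max(\pi_{js}(u_\Sigma),r)$.

The resulting control equals $u_\Sigma$ before time $r$ and $u_{\pi(u_\Sigma)}$ afterwards. Its distance from $u_\Sigma$ is at most $4T/\nu$. Moreover, $\Gamma(\Sigma,T)=\Sigma$ and $\Gamma(\Sigma,0)=\pi^0(u_\Sigma)$, where $\pi^0(u)$ is $\pi(u)$ with $2l_j$ zeros placed in front of block $j$.

Consequently,

$$\hat g(z)=\begin{cases}\pi^0(G(z)),&|z|\le1/2,\\ \Gamma\big(g(z/|z|),(2|z|-1)T\big),&|z|\ge1/2,\end{cases}$$

is a continuous extension of $g$ with values in $S_{l'}$, and $d(u_{\hat g(z)},G(z))\le4T/\nu$. The terminal states of $G(D)$ form a compact subset of $Y$. By (4), for large $\nu$ the segments from $G(z)$ to $u_{\hat g(z)}$ lie in $\mathcal U_Y$. They give a homotopy relative to $\partial D$.

Now fix $\nu$ and apply Lemma 2 finitely many times, to pass from $l'$ to $l$. If the tolerances are small enough, all terminal states remain in $Y$. The deformations fix $S_l$, and hence the boundary values $g$. They carry $\hat g$ to the required $\tilde g$. ■

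**Corollary 1.** *Under the assumptions of Theorem 1, the components of $\{\phi<c\}$ correspond bijectively to those of $\{J<c\}$, and corresponding components have the same minimal value. The program (10) has no false valley.*

*Proof.* The bijection follows from Theorem 1. Let $\Sigma$ be a bottom of a valley $\mathcal V$, and let $\mathcal W$ be the corresponding component of $\{J<c\}$. Suppose that $J(v)<\phi(\Sigma)$ for some $v\in\mathcal W$. By Theorem 1 at the level $\phi(\Sigma)$, the control $v$ can be joined below this level to some $u_{\Sigma'}$. Then $u_{\Sigma'}\in\mathcal W$, so $\Sigma'\in\mathcal V$. This contradicts the choice of $\Sigma$. Thus $u_\Sigma$ minimizes $J$ on $\mathcal W$.

The open set $\mathcal W$ contains the convex set of controls having the same trajectory as $u_\Sigma$. By compactness and (4), it also contains all controls whose trajectories are sufficiently close to that one. ■

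Neither simple zeros nor a second-order condition is needed here. For the pendulum, $\lceil T/\pi\rceil+1$ switching points reproduce all valleys of the control problem, together with the levels at which they merge.

For linear systems, the threshold is also necessary.

**Theorem 2.** *Let $f=A(t)x$, and let $\mathcal R$ be the reachable set at time $T$. Assumption 1 is not imposed. The following statements are equivalent:*

*(a) $\min_{S_l}\phi=\min_{\mathcal U}J$ for every target $b\notin\mathcal R$;*

*(b) $l_j\ge N_j+1$ for all $j$;*

*(c) $E^{-1}(Y)$ is nonempty and contractible for every open convex set $Y$ that meets $\mathcal R$.*

*If they hold, then every nonempty set $\{\phi<c\}$ is contractible, for every target. If in addition $A$ and $B$ are analytic near $[0,T]$, then $E^{-1}(y)$ is nonempty and contractible for every $y\in\mathcal R$.*

*Proof.* For convex $Y$ the set $\mathcal U_Y$ is convex, so (b) implies (c) by Theorem 1. Taking balls about $b$ in (c) gives (a) and the assertion on sublevel sets.

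Suppose that (b) fails for some $j$. Then there are a solution $p$ of (5) and interior points $t_0<\dots<t_{l_j}$ with $(-1)^i\sigma_j(t_i)>0$, after replacing $p$ by $-p$ if necessary. Let $y$ minimize $p(T)^Tx$ over $\mathcal R$, and put $b=y-p(T)$. Then $b\notin\mathcal R$, and $y$ is its unique nearest point in $\mathcal R$.

Formula (6) is exact for linear systems. Hence every control steering to $y$ satisfies $u_j=(-1)^{i+1}$ almost everywhere near $t_i$. A control of the form (9) needs at least $l_j+1$ points to do so. Thus (a) fails.

Finally, let the data be analytic and let $y\in\mathcal R$. The set $E^{-1}(y)$ is nonempty by (c) and compactness. It is compact and semianalytic, hence triangulable (Łojasiewicz, 1964), and so it is a retract of a neighborhood. This neighborhood contains $E^{-1}(Y)$ for a small ball $Y$ about $y$. A retract of this contractible set is contractible. ■

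Thus, for a linear system, a structure that can represent the optimum for all targets needs no additional switching points to be free of false valleys. Representing the optimum for a single target is not enough. For $\dot x=u\cos t$, $a=0$, $T=2\pi$, $b=2$ and $l=1$, we get $\phi(\tau)=2(1-\sin\tau)^2$. This function attains the optimal value at $\pi/2$, but has a strict local minimum of value $2$ at $2\pi$.

## 4. False Valleys in the Semilinear Case

We now drop Assumption 1 and fix the target. For $u=u_\Sigma$, the violation of the maximum principle is measured by

$$V(\Sigma)=\max_j\ \operatorname*{ess\,sup}_t\ \max\{u_j(t)\sigma_{u,j}(t),0\}.$$

It vanishes exactly when $u_\Sigma$ is an extremal. We first show that a valley with a substantial violation must be shallow.

**Theorem 3.** *There is a constant $K$, depending only on the problem (1)–(3), with the following property. If $L=\min_jl_j\ge4$, then every bottom $\Sigma$ of a valley of depth greater than $KL^{-3}$ satisfies $V(\Sigma)\le KL^{-3/2}$.*

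*Proof.* Write $u=u_\Sigma$, $\sigma=\sigma_u$ and $V=V(\Sigma)$. Assume that $V>0$, and choose an input $j$ that attains it.

An interior jump of $u_j$ consists of an odd number of coinciding points. The first can be moved to the left and the last to the right. By (11) and minimality, $\sigma_j$ therefore vanishes at every interior jump. It follows from (8) that there is an interval $I$ of length $c_0V$ on which $u_j$ is constant and $u_j\sigma_j\ge V/2$. Here $c_0>0$ depends only on $K_0$ and $T$, and we take $c_0\le1/(4K_0)$.

By (7) and (8), reversing $u_j$ on a subinterval of $I$ of length $\theta$ changes $J$ by at most

$$-V\theta+2K_0\theta^2\le-V\theta/2. \tag{15}$$

If input $j$ had an idle pair, we could move it into $I$ and open it. This would lead below the bottom without leaving the valley. Hence the points of input $j$ are distinct.

Some four consecutive points $\tau_s<\dots<\tau_{s+3}$ of this input span an interval $I'$ of length $w\le7T/L$. The two middle points are zeros of $\sigma_j$, so $|\sigma_j|\le K_0w^2$ on $I'$. If $I$ meets $I'$, then $V\le2K_0w^2$ and we are done.

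Otherwise, translate the intervals $[\tau_s,\tau_{s+1}]$ and $[\tau_{s+2},\tau_{s+3}]$ toward each other until they touch, keeping their common center of mass fixed. At each stage, the change $v$ of $u_j$ is supported in $I'$ and satisfies

$$|v|\le2,\qquad \int v\,dt=\int tv\,dt=0.$$

By (7), (8) and Taylor's formula, this changes $J$ by at most $K_0w^3$. The bound holds whatever the control is outside $I'$.

When the intervals touch, an idle pair appears. Move it to the left end of $I$ and open it across $I$. By (15), the cost along the entire path is at most $\phi(\Sigma)+K_0w^3$, and its final value is at most

$$\phi(\Sigma)+K_0w^3-c_0V^2/2.$$

If the depth exceeds $K_0w^3$, the path stays in the valley. Since $\Sigma$ is a bottom, it follows that $V^2\le2K_0w^3/c_0$. ■

For the rest of the section let $m=1$ and $l=L$. Differentiating $\dot\sigma$ gives

$$\ddot\sigma=\alpha(t,x,p)-C(t,x,p)u,\qquad C=B^T\nabla_x^2H\,B, \tag{16}$$

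with a smooth function $\alpha$. The next lemma shows where persistent non-extremal bottoms must originate. Its proof uses a variation of neighboring switching points of the kind found in (Agrachev and Gamkrelidze, 1990).

**Lemma 3.** *Suppose that, for arbitrarily large $L$, some bottom of a valley is not an extremal. Then there are $u\in\mathcal U$ and $t\in[0,T]$ at which*

$$\sigma_u=\dot\sigma_u=0,\qquad |\alpha|\le C.$$

*In particular, this cannot happen if $C<0$ along all admissible controls, with $p(T)=x_u(T)-b$.*

*Proof.* As in the preceding proof, such a bottom has distinct switching points. Three consecutive interior ones lie in an interval of length $O(1/L)$. At the middle point, $\sigma=0$ and $\dot\sigma=O(1/L)$.

Take either of the two arcs between these points. Let $w$ be its length and $\kappa=\pm1$ its control value, and translate both of its ends at unit speed. The state variation $\zeta$ is zero before the arc, equals $-2\kappa B+O(w)$ on it, and is $O(w)$ afterwards. We use the Hessian formula of Felgenhauer (2004, Eqn. (26)), whose derivation does not involve the sign of $\sigma$. Together with (16), it gives the second derivative

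$$\|\zeta(T)\|^2+2\kappa\big(\dot\sigma(\tau_{s+1})-\dot\sigma(\tau_s)\big)+\int_0^T\zeta^T\nabla_x^2H\,\zeta\,dt=2w\big(C+\kappa\alpha+O(w)\big),$$

where $C$ and $\alpha$ are evaluated at the middle point. This quantity is nonnegative for both arcs, and their values of $\kappa$ are opposite. Thus $C\ge|\alpha|-O(1/L)$. Compactness of $\mathcal U\times[0,T]$ and (4) complete the proof. ■

So the sign of $\nabla_x^2H$ that favors local optimality is also the sign that permits such bottoms. They do occur, as we show for the problem

$$\dot x_1=u+t-4,\qquad \dot x_2=\tfrac12x_1^2,\qquad a=(35/8,0),\quad b=(0,-1),\quad T=4. \tag{17}$$

**Theorem 4.** *The problem (17) has the following properties.*

*(a) The functional $J$ is strictly convex. Its only extremal is strictly bang-bang, has one switching point, and satisfies $\nabla_x^2H\succeq0$. It is represented in $S_L$ for every $L\ge2$.*

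*(b) There is $\gamma>0$ such that, for every sufficiently large $L$, the program (10) has a valley whose bottoms satisfy $\phi\ge\min J+\gamma$ and $V\ge\gamma$.*

*(c) These valleys can be chosen with depths $\delta_L$ such that $\limsup_{L\to\infty}L^3\delta_L>0$.*

*Proof.* We have

$$J=\tfrac12x_1(4)^2+\tfrac12\Big(1+\tfrac12\int_0^4x_1^2\,dt\Big)^2.$$

Since $x_1$ is an injective affine function of $u$, the functional is strictly convex. Moreover, $p_2=1+x_2(4)\ge1$ is constant in time, and

$$\dot\sigma=-p_2x_1,\qquad \sigma(4)=x_1(4),\qquad \nabla_x^2H=\operatorname{diag}(p_2,0).$$

We use the remaining time $r=4-t$.

(a) Let $u=-1$ before a time $\tau$ and $u=1$ afterwards, and put $\mu=3/8-2\tau$. On the last arc,

$$x_1=\mu-r+r^2/2,\qquad \sigma=\mu+p_2\big(\mu r-r^2/2+r^3/6\big).$$

The value $\sigma(\tau)$ is positive for $\tau=3/16$ and negative for $\tau=1$. Choose an intermediate $\tau$ at which it vanishes. Then $\mu<0$. By Descartes' rule, the cubic has exactly one positive root, and this root is simple. Hence $\sigma<0$ on $(\tau,4]$, and $x_1(\tau)>0$.

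On $[0,\tau]$ the function $x_1$ decreases, so it is positive there. Thus $\sigma>0$ on $[0,\tau)$. The control is a strict bang-bang extremal, and it is the only extremal by strict convexity. It is represented by $(0,\tau,4,\dots,4)$.

(b) Define $\bar u=1$ on $(0,7/2)$ and $\bar u=4-t$ on $(7/2,4)$. Then $\bar x_1=\bar\sigma=0$ for $r\le1/2$, whereas for $r\ge1/2$,

$$\bar x_1=\tfrac12\big(r-\tfrac12\big)\big(r-\tfrac32\big),\qquad \bar\sigma=\tfrac{\bar p_2}{6}\big(r-\tfrac12\big)^2(r-2). \tag{18}$$

Thus $\bar u$ satisfies the sign condition for an extremal on $[3,4]$. By strict convexity, it is the unique minimizer of $J$ on

$$\mathcal U'=\{u\in\mathcal U:\ u=1\text{ on }(0,3)\}.$$

On the other hand, $\bar u\bar\sigma>0$ on $(0,2)$, so $J(\bar u)>\min J$.

Let $m_L$ be the minimum of $\phi$ on $\{\Sigma\in S_L:\ \tau_1\ge3\}$. Since $\bar u$ is not bang-bang, $m_L>J(\bar u)$. The approximation (14), applied on $[3,4]$, gives $m_L\to J(\bar u)$. Furthermore,

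$$m_L<m_{L-2}. \tag{19}$$

Indeed, a control attaining $m_{L-2}$ is not optimal on $\mathcal U'$. By convexity, it has $u\sigma_u>0$ on some interval in $(3,4)$. Reversing it on a short subinterval uses two more points and lowers the cost.

Next we claim that, for large $L$,

$$\min\{\phi(\Sigma):\ \Sigma\in S_L,\ \tau_1=3\}=m_{L-2}. \tag{20}$$

The choice $\tau_1=\tau_2=3$ shows that the minimum is at most $m_{L-2}$. Let $\Sigma^L$ attain it. By compactness and uniqueness of $\bar u$, the controls $u_{\Sigma^L}$ converge to $\bar u$ in the distance $d$. Their switching functions then converge uniformly to $\bar\sigma$.

These controls equal $-1$ on $(3,\tau_2^L)$, whereas $\bar u=1$ on $(3,7/2)$. Hence $\tau_2^L\to3$. Since $\bar\sigma<0$ at $t=3$, formula (11) gives

$$\frac{\partial\phi}{\partial\tau_2}(\Sigma^L)=-2\sigma_{u_{\Sigma^L}}(\tau_2^L)>0$$

for large $L$. Minimality forces $\tau_2^L=3$, which proves (20).

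By (19), a point attaining $m_L$ belongs to a component of $\{\phi<m_{L-2}\}$. By (20), this component does not meet $\{\tau_1=3\}$, so it lies in $\{\tau_1>3\}$. It is therefore a valley with minimal value $m_L>J(\bar u)$ and depth

$$\delta_L=m_{L-2}-m_L.$$

The controls of its bottoms converge to $\bar u$ and equal $1$ on $(0,3)$. Since $\bar\sigma>0$ at $t=1$, their violations stay bounded away from zero.

(c) Let $u\in\mathcal U'$ attain $m_L$. The terminal cost is convex and the drift is quadratic in $x$, so

$$J(u)-J(\bar u)\ge\int_0^4\bar\sigma(u-\bar u)\,dt+\frac{\bar p_2}{2}\int_0^4(x_1-\bar x_1)^2dt\ge\frac12\int_{7/2}^4(x_1-\bar x_1)^2dt.$$

The interval $(7/2,4)$ splits into at most $L+1$ arcs of $u$, with lengths $w_i$. On each of them, $x_1-\bar x_1$ is monotone with slope at least $1/2$ in absolute value. The integral of its square over that arc is therefore at least $w_i^3/48$. Since $\sum_iw_i=1/2$, we obtain

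$$\sum_{k\ge1}\delta_{L+2k}=m_L-J(\bar u)\ge\frac1{768(L+1)^2}.$$

This excludes $\delta_L=o(L^{-3})$. ■

Parts (b) and (c) show that the depth threshold in Theorem 3 cannot be replaced by $o(L^{-3})$. They also show that Assumption 1 in Corollary 1 cannot be replaced by regularity of the extremals, even for convex problems and arbitrarily many switching points. The singular arc responsible for the false valleys belongs to $\bar u$, which is not an extremal of (17).
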